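# The one-shot framework without contraction: retardation factor one for subgeometric solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of one-shot methods assumes that the state solver converges geometrically. We consider Banach space problems with additional equality and inequality constraints in which the solver error is bounded only by a log-convex function $\varphi$ that decays more slowly than any geometric sequence. The results are local and require a design update that contracts for exact residuals. For affine solvers, and for holomorphic solvers that converge uniformly on an invariant set, a method with growing cycles has error at most $(1+\eta)\kappa\,\varphi((1-\eta)k)$ after $k$ solver steps. Here $\eta>0$ is arbitrarily small and $\kappa$ is the sensitivity constant of the design update. No deterministic method can guarantee less than $\kappa\varphi(k)$. In this sense the optimal retardation factor is one. The affine case uses the adjoint iteration, and the holomorphic case differentiates the iterates. If $\varphi$ is not summable, every fixed cycle length can diverge. Under a two-norm summability condition, however, the usual adjoint method with a fixed cycle length retains the rate of a nonlinear solver.

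**Keywords:** one-shot method; constraints; bounded retardation; function space; subgeometric convergence

**AMS Subject Classification:** 49M05; 65J15; 65K10; 90C48

## 1. Introduction

Many design optimization problems are posed in terms of an existing simulation code. A control $u\in U$, such as the shape and angle of attack of an airfoil, determines a state $y\in Y$, such as the surrounding flow. The code computes this state by repeating a step $y\leftarrow G(u,y)$. The task is to solve

$$\min_{(u,y)} f(u,y)\quad\text{s.t.}\quad y=G(u,y),\qquad g(u,y)\in\mathcal C, \tag{1}$$

where the closed convex cone $\mathcal C$ describes additional equalities and inequalities, for example a prescribed lift. One-shot methods change the design while the simulation is running, for instance in the order

$$\cdots\to\text{DESIGN}\to(\text{STATE})^s\to(\text{ADJOINT})^s\to\cdots.$$

Their efficiency is measured by the retardation factor, which compares the number of solver steps in an optimization with that in one simulation.

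For ideal preconditioners, Bosse, Lehmann and Griewank [4] obtained the factor 2 without additional constraints, and Bosse [3] obtained the factor 4 with equality constraints. The latter paper asks for a functional analytic theory and for a treatment of inequalities. Augmented Lagrangian analyses are available for the basic problem [10], in function space [11], with equalities [19], and with inequalities [7]. Multistep methods for linear inverse problems are analysed in [2]. All these works assume that $G_y$ has norm or spectral radius $\rho<1$.

This assumption fails for many solvers in function space. Section 6 gives two examples for the Poisson equation. Their discretizations have $\rho\to1$, and the cycle lengths required in [3] grow like $1/(1-\rho)$. Nevertheless, these solvers converge at an algebraic or stretched exponential rate $\varphi$ that is uniform in the discretization. We ask whether optimization can keep this rate.

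We prove three results near a solution at which the design update contracts for exact residuals. In each, $\varphi$ is log-convex and subgeometric.

1. Suppose that the solver is affine, or is holomorphic and converges uniformly on an invariant set. Update the design whenever $\varphi$ has decreased by a fixed factor. Then the error is at most $(1+\eta)\kappa\varphi((1-\eta)k)$ (Theorem 1). Neither an ideal preconditioner nor a multiplier for the state equation is needed. The strength of the coupling between design and state affects only the schedule and the required initial accuracy.
2. The bound cannot be lowered below $\kappa\varphi(k)$ by any deterministic method (Theorem 2). Fixed cycles do not suffice when $\sum\varphi(n)=\infty$ (Proposition 1).
3. Suppose that the powers of $G_y$, taken from a stronger space into $Y$, are bounded by the decrements of $\varphi$, and that the nonlinearity maps into that space. Then a fixed cycle length and the usual adjoint iteration suffice (Theorem 3). For algebraic rates, the error is independent of the preconditioner and the cycle length up to $o(\varphi(k))$.

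Retardation is measured here against the bound $\varphi$. The results do not improve the factors 2 and 4 for the geometric tail on a fixed mesh.

Increasing the effort per evaluation during an optimization is an established idea [14,15]. For algebraic rates, restarts with geometrically growing effort already give the right order, and Theorem 1 supplies the optimal constant. For stretched exponential rates, such restarts lose an unbounded factor. Constraint restoration is also a form of integral control, whose stability is studied in [12].

Our proofs use the telescoping argument known as Lady Windermere's fan [9], a resisting oracle [13], and the two-norm approach to nonlinear decay [18]. Lemma 3 is a variant of the convolution estimates for subexponential kernels [1,5]. The last assertion of Theorem 3 has a stochastic analogue in [16].

Section 2 defines the method, Section 3 analyses it, and Section 4 proves the negative results. Fixed cycles are treated in Section 5, model problems in Section 6, and open questions in Section 7.

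## 2. Fixed-point iterations without contraction

Let $U,Y,W$ be real Banach spaces and $\mathcal C\subset W$. Let $f$ and $g$ be $C^3$, with derivatives bounded on bounded sets. Subscripts $u,y$ denote partial derivatives, and functionals act from the left. The additional variable of [3] is counted among the controls.

Write $x=(u,\mu)\in U\times W^*$ and $\ell(x,y)=f(u,y)+\mu g(u,y)$. Let $y(u)$ be the state selected by the solver, and put

$$r(x,y,Z)=\big(\ell_u(x,y)+\ell_y(x,y)Z,\,-g(u,y)\big),\qquad F(x)=r(x,y(u),y'(u)).$$

The reduced Karush–Kuhn–Tucker (KKT) conditions are $0\in F(x)+\mathcal N(x)$. Here $\mathcal N(x)=\{0\}\times\{w\in\mathcal C:\mu w=0\}$ if $\mu$ is in the polar cone, and $\mathcal N(x)$ is empty otherwise. Fix a solution $x^*$ and let $y^*=y(u^*)$.

We also allow *constraint restoration*, in which $x=u$, $r=g$, and $g(u,y(u))=0$ is to be solved. This requires no derivative iteration.

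The design update $x^+=\Phi(x,r)$ is subject to one assumption.

**(P)** We have $\Phi(x^*,F(x^*))=x^*$. There are $\gamma\in[0,1)$ and $M,R>0$ such that

$$\|\Phi(x,F(x)+p)-\Phi(x',F(x')+p')\|\le\gamma\|x-x'\|+M\|p-p'\|$$

whenever $x,x'$ are within $R$ of $x^*$ and $\|p\|,\|p'\|\le R$.

The standard example is the preconditioned step

$$0\in r+B(x^+-x)+\mathcal N(x^+). \tag{2}$$

It satisfies (P) if $B+\mathcal N$ has a local inverse with Lipschitz constant $M$ and $B-F$ has Lipschitz constant below $1/M$. This holds for $B$ near $F'(x^*)$ at a strongly regular solution [17]. Strict complementarity is not required.

For small $p$, the map $x\mapsto\Phi(x,F(x)+p)$ has a locally unique fixed point $\hat x(p)$, and

$$\|\hat x(p)-x^*\|\le\kappa\|p\|,\qquad \kappa=\frac{M}{1-\gamma}.$$

For (2), the point $\hat x(p)$ solves $0\in F(x)+p+\mathcal N(x)$ and does not depend on $B$.

A *slow rate* is a continuous, decreasing, log-convex function $\varphi:[0,\infty)\to(0,\infty)$ with

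$$\varphi(t)\to0,\qquad \varphi(t+1)/\varphi(t)\to1.$$

Examples are $(1+t)^{-a}$ and $\exp(-at^\beta)$ with $a>0$ and $0<\beta<1$. Every null sequence is bounded by a slow rate: take $-\log\varphi$ piecewise linear, with slopes decreasing to zero sufficiently fast. We repeatedly use that $\varphi(t+b)/\varphi(t)$ is nondecreasing in $t$ and tends to one for each $b\ge0$.

Let $G^n(u,y)$ denote $n$ solver steps, and let $y_0$ be the initial state. We replace contraction by either of the following assumptions.

**(A)** The map $G$ is continuous and affine, and $\|G^n(u,y_0)-y(u)\|\le K\varphi(n)$ for $\|u-u^*\|\le R$ and $n\ge0$.

**(S)** Let $D$ be the complex open ball of radius $3R$ about $u^*$. There is a set $S\ni y_0$ in the complexification of $Y$ such that $G$ extends holomorphically to a neighbourhood of $D\times S$ and $G(D\times S)\subset S$. Moreover,

$$\|G^n(u,y)-y(u)\|\le K\varphi(n)\qquad(u\in D,\ y\in S,\ n\ge0).$$

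If $\dim U<\infty$, every affine solver that converges from $y_0$ for all controls satisfies (A) with some slow rate.

Under (A), the limit $y(u)$ is affine. With $A=G_y$ and $Z=y'(u)$, we have

$$G_u=(I-A)Z,\qquad \|A^nZ\|\le 2K\varphi(n)/R. \tag{3}$$

Under (S), the limit is holomorphic, and Cauchy's estimate gives convergence of the derivatives at rate $\varphi$. In both cases, consider the residual error of a plain simulation at the unknown solution,

$$p_n=r\big(x^*,G^n(u^*,y_0),\partial_uG^n(u^*,y_0)\big)-F(x^*).$$

It is $O(\varphi(n))$. We scale $\varphi$, changing $K$ accordingly, so that

$$\|p_n\|\le\varphi(n). \tag{4}$$

The method uses times $0=t_0<t_1<\cdots$. In cycle $j$ it performs $s_j=t_{j+1}-t_j$ solver steps with the design $x^j=(u^j,\mu^j)$, forms a residual $r^j$, and sets $x^{j+1}=\Phi(x^j,r^j)$. We denote by $y_k$ the state after $k$ steps, and put $x_k=x^j$ for $t_j\le k<t_{j+1}$. No variable is reset between cycles.

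- Under (A), the state steps are followed by $s_j$ adjoint steps [6], namely $\bar y\leftarrow\bar yA+c_j$ with $c_j=\ell_y(x^j,y_{t_{j+1}})$. Initially $\bar y=0$. The residual is $r^j=(\ell_u+\bar yG_u,-g)$, evaluated at $(x^j,y_{t_{j+1}})$.
- Under (S), each state step is accompanied by the tangent step $\dot y\leftarrow G_y\dot y+G_u$. Initially $\dot y=0$. The residual is $r^j=r(x^j,y_{t_{j+1}},\dot y_{t_{j+1}})$.

The following example explains this distinction.

**Example 1 (Failure of the adjoint iteration).** For $y=(v,\zeta,\omega)$, let $f=\omega$ and

$$v^+=u,\qquad \zeta^+=-\zeta(1-\zeta^2),\qquad \omega^+=\omega-v\zeta+u\zeta^+.$$

Assumption (S) holds on $S=\{v\in D,\ \zeta\in[-\frac12,\frac12],\ \omega=v\zeta\}$, with $\varphi(t)=(1+t)^{-1/2}$ and $y(u)=(u,0,0)$. The reduced gradient is zero.

After $n$ state steps and $n$ adjoint steps we have $\bar\omega=n$ and $\bar v=-(n-1)\zeta_n$. The computed gradient is therefore $n\zeta_{n+1}-(n-1)\zeta_n$. If $\zeta_0\ne0$, the signs of $\zeta_n$ alternate and $|\zeta_n|\sim(2n)^{-1/2}$. The computed gradient thus grows in modulus like $\sqrt{2n}$.

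## 3. Retardation analysis for growing cycles

Every design change starts a new transient in the solver. We show that the sum of these transients can be made negligible. Fix $\eta\in(0,1)$, and put $\theta=1-\eta$ and $w(t)=\varphi(\theta t)$.

**Lemma 1.** *For $a,b\ge0$,*

$$\varphi(b)\,w(a)\le w(a+b)\,\varphi(\min\{\theta a,\eta b\}).$$

*Proof.* If $\theta a\le\eta b$, then $b\ge\theta(a+b)$, and monotonicity gives the claim. Otherwise both $b$ and $\theta a$ lie between $\eta b$ and $\theta(a+b)$. The two pairs have the same sum, so convexity of $\log\varphi$ applies. ∎

For $q\in(0,1)$ and $\delta>0$, define

$$t_0=0,\qquad t_j=\min\{t\in\mathbb N:w(t)\le\delta q^j\}\quad(j\ge1). \tag{5}$$

**Lemma 2.** *For a slow rate and fixed $\eta,q$, the shortest cycle length $s_{\min}$ tends to infinity as $\delta\to0$, and*

$$\Lambda:=\sup_{J\ge1}\sum_{i=0}^{J-1}\varphi(t_J-t_i)\,q^{i-J}\longrightarrow0.$$

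*Proof.* Clearly $t_1\to\infty$. For $j\ge1$ we have $w(t_{j+1})<q\,w(t_j-1)$. Since $w(t+n)/w(t)\to1$ for every fixed $n$, it follows that $s_{\min}\to\infty$. In particular, the times are strictly increasing for small $\delta$. By definition,

$$w(k)>\delta q^{j+1}\qquad(k<t_{j+1}). \tag{6}$$

The term $i=0$ of the sum is at most $\delta$. For $1\le i<J$, put $b=t_J-t_i$. By (5), (6) and Lemma 1,

$$\varphi(b)q^{i-J}\le\frac{\varphi(b)w(t_i)}{q\,w(t_J)}\le\frac{\delta q^i+\varphi(\eta b)}{q}.$$

Log-convexity gives

$$\frac{\varphi(\eta b)}{\varphi(0)}\le\Big(\frac{\varphi(b)}{\varphi(0)}\Big)^{\eta},\qquad
\frac{\varphi(b)}{\varphi(0)}\le\frac{w(b)}{w(0)}\le\frac{w(t_J)}{w(t_i)}\le q^{J-i-1}.$$

Since also $b\ge s_{\min}$,

$$\Lambda\le\delta+\frac{\delta}{1-q}+\frac{\varphi(0)}q\sum_{n\ge0}\min\Big\{\frac{\varphi(s_{\min})}{\varphi(0)},q^n\Big\}^{\eta}.$$

The right-hand side tends to zero by dominated convergence. ∎

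**Theorem 1.** *Let $\varphi$ be a slow rate. Assume (P), either (A) or (S), and the normalization (4). Given $\eta\in(0,1)$, choose $q\in(\gamma,1)$ with $(1+\eta)q(q-\gamma)\ge1-\gamma$. There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $\|x^0-x^*\|\le\kappa\delta$, the method with times (5) satisfies*

$$\|x_k-x^*\|\le(1+\eta)\,\kappa\,\varphi((1-\eta)k)\qquad(k\ge0) \tag{7}$$

*and $\|y_k-y^*\|=O(\varphi((1-\eta)k))$. The number $\delta_0$ depends only on $\varphi,\eta,q$, the constants in the assumptions, and local bounds for the derivatives of $\ell$ and $g$.*

*Proof.* Put $\kappa_q=M/(q-\gamma)\ge\kappa$. We prove by induction that

$$\|x^i-x^*\|\le\kappa_q\delta q^i. \tag{8}$$

Suppose this holds for $i\le j$. Constants implied by $\lesssim$ are independent of $j$ and $\delta$. We take $\delta$ so small that $\Lambda\le1$ and these designs lie in the balls of radius $R$. With $u^{-1}=u^*$, we have $\|u^i-u^{i-1}\|\lesssim\delta q^i$.

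*Step 1: the transients.* Let $E_n(u,y)=G^n(u,y)-y(u)$. For $k\ge t_{i+1}$,

$$E_{k-t_i}(u^i,y_{t_i})=E_{k-t_{i+1}}(u^i,y_{t_{i+1}}).$$

Telescoping therefore gives, for $t_j\le k\le t_{j+1}$,

$$y_k-y(u^j)=E_k(u^*,y_0)+\sum_{i=0}^j\big[E_{k-t_i}(u^i,y_{t_i})-E_{k-t_i}(u^{i-1},y_{t_i})\big]. \tag{9}$$

Under (A), the $i$th bracket equals $-A^{k-t_i}Z(u^i-u^{i-1})$. By (3), its norm is $\lesssim\varphi(k-t_i)\delta q^i$.

Under (S), shift all controls $u^{-1},\dots,u^j$ by the same complex vector $h$ with $\|h\|<R$. The resulting states stay in $S$, identity (9) persists, and every term is holomorphic in $h$. By Cauchy's estimate, $E_n(\cdot,y)$ has Lipschitz constant $K\varphi(n)/R$ on the ball of radius $2R$, for every $y\in S$. The bracket thus obeys the same bound, uniformly in $h$. A second application of Cauchy's estimate gives that bound for its derivative at $h=0$. The derivative of the left-hand side is $\dot y_k-y'(u^j)$.

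Now let $T=t_{j+1}$. Under (A), define $\dot y_T=Z-A^TZ$ for the purpose of the proof. Write $\sigma(u)=(y(u),y'(u))$ and $a=(E_T,\partial_uE_T)(u^*,y_0)$. In both cases Lemma 2 gives

$$(y_T,\dot y_T)=\sigma(u^j)+a+b,\qquad \|a\|\lesssim\varphi(T),\qquad\|b\|\lesssim\Lambda\delta q^j. \tag{10}$$

The same argument for the earlier cycles gives $\|y_{t_{i+1}}-y^*\|\lesssim\delta q^i$ for $i\le j$.

*Step 2: the residual.* The map $\sigma$ is Lipschitz near $u^*$, and $r$ has a Lipschitz derivative on bounded sets. Hence

$$\|r(x^j,\sigma(u^j)+a)-F(x^j)-p_T\|\lesssim\|a\|\,\|x^j-x^*\|.$$

Since $\varphi(T)\le\Lambda$, it follows from (10) that

$$\|r(x^j,y_T,\dot y_T)-F(x^j)-p_T\|\lesssim\Lambda\delta q^j. \tag{11}$$

Under (S), this is an estimate for $r^j$. Under (A), the adjoint at the end of cycle $j$ satisfies

$$\bar yG_u=\sum_{i=0}^jc_i(A^{T-t_{i+1}}-A^{T-t_i})Z
=c_j\dot y_T+\sum_{i=1}^j(c_i-c_{i-1})(A^T-A^{T-t_i})Z.$$

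Step 1 gives $\|c_i-c_{i-1}\|\lesssim\delta q^i$. By (3) and Lemma 2, the last sum is $\lesssim\Lambda\delta q^j$. In both cases we conclude that

$$\|r^j-F(x^j)\|\le\varphi(T)+K_1\Lambda\delta q^j\le(q+K_1\Lambda)\delta q^j,$$

with $K_1$ independent of $j$ and $\delta$.

*Step 3: the design.* Choose $\delta_0\le R$ so small that $K_1\Lambda\le1-q$ for $\delta\le\delta_0$. Then (P) yields

$$\|x^{j+1}-x^*\|\le(\gamma\kappa_q+M)\delta q^j=\kappa_q\delta q^{j+1}.$$

This proves (8). For $t_j\le k<t_{j+1}$, inequality (6) gives $\|x_k-x^*\|\le(\kappa_q/q)w(k)$, which implies (7). Finally, (9) gives

$$\|y_k-y(u^j)\|\lesssim\varphi(k)+(\Lambda+\varphi(0))\delta q^j\lesssim w(k),$$

and the state estimate follows. ∎

By (4), a plain simulation at $x^*$ guarantees residual accuracy $\varepsilon$ after $\varphi^{-1}(\varepsilon)$ steps. The corresponding design accuracy is $\kappa\varepsilon$.

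**Corollary 1.** *Under the assumptions of Theorem 1, let $k(\varepsilon)$ be the number of steps after which (7) guarantees design accuracy $\kappa\varepsilon$. As $\varepsilon\to0$, the ratio $k(\varepsilon)/\varphi^{-1}(\varepsilon)$ tends to*

$$\frac{(1+\eta)^{1/a}}{1-\eta}\quad\text{if }\varphi(t)=c(1+t)^{-a},\qquad
\frac1{1-\eta}\quad\text{if }\varphi(t)=ce^{-at^\beta},\ 0<\beta<1.$$

*Both limits tend to one as $\eta\to0$.*

*Proof.* We have $k(\varepsilon)=\lceil\varphi^{-1}(\varepsilon/(1+\eta))/(1-\eta)\rceil$. ∎

Restarting the simulation for each design, with the same accuracies, would cost $\sum_{i\le j}t_i$ steps instead of $t_j$. For stretched exponential rates this is larger by a factor of order $\log(1/\varepsilon)$.

**Remark 1 (Cost of derivatives).** Under (A), each solver step needs one adjoint step. Under (S), it needs $\dim U$ tangent steps. Alternatively, $\ell_y\dot y$ can be computed by one reverse sweep through the stored history per cycle [8]. If $\inf_t\varphi(2t)/\varphi(t)>0$, as for algebraic rates, then (5) and (6) give $t_{j+m}>2t_j$ for some fixed $m$. The reverse sweeps then cost $O(k)$ steps in total, independently of $\dim U$.

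**Remark 2 (The preconditioners of [3]).** The proof uses (P) only with $x'=x^*$ and $p'=0$. It is unchanged if $\Phi$ and the norm vary periodically with $j$.

For equality constraints, split $u=(u_1,u_2)$. Let $C$ be the derivative of the reduced constraint with respect to $u_2$, and let $B$ be the projected Hessian, both assumed invertible. Use three successive block updates: $u_2$ with $C^{-1}$, then $\mu$ with $C^{-\top}$, then $u_1$ with $B^{-1}$. In the linearized problem, one period makes $u_1$ exact and the next makes $u_2$ and $\mu$ exact. The Jacobian of a period is therefore nilpotent. Suitable periodic norms exist for these matrices and for all sufficiently close approximations.

## 4. Optimality and the failure of fixed cycles

The constant $\kappa$ and the time scale in (7) are both optimal, already for one scalar constraint.

**Theorem 2.** *Fix a slow rate $\varphi$, constants $\gamma\in[0,1)$ and $M>0$, and $k\ge1$. Consider a deterministic method that knows $g$ and makes $k$ queries. Each query is an evaluation of $G$ or a product with $G_y$ or $G_y^\top$. There is a restoration problem with $U=\mathbb R$ and $Y=\ell^2$, satisfying (P), (4), and (A) with $K=2$, on which the method has error at least $\kappa\varphi(k)$.*

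*Proof.* Let $y_0=0$ and $\Phi(u,r)=u-Mr$. For orthonormal vectors $v_0,\dots,v_k$ and signs $\epsilon_0,\dots,\epsilon_k$, define

$$G(u,y)=2^{-k}\varphi(k)\epsilon_0v_0+2\sum_{i=1}^k\epsilon_i\langle v_{i-1},y\rangle v_i,\qquad g(u,y)=\frac u\kappa+\langle v_k,y\rangle.$$

The state is $y^*=\varphi(k)\sum_{i=0}^k2^{i-k}\epsilon_0\cdots\epsilon_i\,v_i$, and $n$ steps produce its terms with $i<n$. This gives (A) and (4). Assumption (P) holds because $1-M/\kappa=\gamma$. The solution is

$$u^*=-\epsilon_0\cdots\epsilon_k\,\kappa\varphi(k).$$

Fix $v_k$ in advance, and answer all queries with all signs positive. At a query of $G$ or $G_y$, choose the undetermined $v_i$ of least index. At a transposed query, choose the one of greatest index. Each new vector is taken orthogonal to the previously chosen ones and to all query vectors so far, including the current one. The answers are then determined and remain valid after later choices.

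Suppose that $m$ of the $k$ queries were not transposed. If $m\ge1$, their vectors are orthogonal to $v_{m-1}$, and all transposed query vectors are orthogonal to $v_m$. No answer therefore depends on $\epsilon_m$. The same is true for $m=0$, since $G$ was then never evaluated. Reversing $\epsilon_m$ reverses $u^*$ without changing the output of the method. One of the two errors is at least $\kappa\varphi(k)$. ∎

The constants of these problems do not depend on $k$. A single $\delta$ in Theorem 1 therefore serves for all of them, and the initial guess zero is admissible once $\varphi(k)\le\delta$.

**Proposition 1.** *Let $\varphi$ be a slow rate with $\sum_n\varphi(n)=\infty$. There is a scalar restoration problem satisfying (A), with $\|G_y\|=1$ and $F(u)=u$, that has the following property. For every $s\ge1$, $\alpha>0$ and $u^0\ne0$, alternating $s$ solver steps with $u\leftarrow u-\alpha g$ produces unbounded controls.*

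*Proof.* Let $Y=c_0(\mathbb N_0)$, let $A$ be the backward shift, and let $y_0=0$. For a sequence $h$ with $|h_n|\le\varphi(n)$, put

$$G(u,y)=Ay+(I-A)hu,\qquad g(u,y)=(1-h_0)u+y^{(0)},$$

where $y^{(0)}$ is the first entry of $y$. Then $y(u)=hu$, assumption (A) holds, and $F(u)=u$. By (9),

$$u^{j+1}=(1-\alpha)u^j+\alpha\sum_{i=0}^jh_{(j+1-i)s}(u^i-u^{i-1}),\qquad u^{-1}=0.$$

Let $H_s(z)=\sum_{n\ge0}h_{(n+1)s}z^n$, and let $X(z)$ be the generating function of the controls. If the controls are bounded, then

$$\big[1-(1-\alpha)z-\alpha z(1-z)H_s(z)\big]X(z)=u^0\qquad(|z|<1). \tag{12}$$

In the compact product space $\prod_n[-\varphi(n),\varphi(n)]$, consider the set of $h$ for which $H_s(-t)<-m$ for some $t\in(0,1)$. This set is open. It is also dense: we may set $h_{(n+1)s}=-(-1)^n\varphi((n+1)s)$ for all large $n$, and $\sum_n\varphi(ns)=\infty$.

By Baire's theorem, one $h$ belongs to these sets for all $s,m\in\mathbb N$. For this $h$, the bracket in (12) equals one at zero and is unbounded below on $(-1,0)$. It therefore has a zero, which contradicts $u^0\ne0$. ∎

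## 5. Fixed cycles and the adjoint iteration for nonlinear solvers

We now give a condition at the solution that excludes the failures in Example 1 and Proposition 1. The usual assumption $\rho(A)<1$ is equivalent to $\sum\|A^n\|<\infty$. We retain summability but use two norms.

**(T)** We have $y^*=G(u^*,y^*)$. There is a Banach space $V$, continuously embedded in $Y$, on which $A=G_y(u^*,y^*)$ is bounded and for which

$$\|A^n\|_{V\to Y}\le K\big(\varphi(n)-\varphi(n+1)\big)\qquad(n\ge0).$$

The remainder $N(u,y)=G(u,y)-y^*-A(y-y^*)$ is a $C^2$ map from a neighbourhood of $(u^*,y^*)$ in $U\times Y$ into $V$.

Put $\Gamma=\sum_nA^n:V\to Y$. The state $y(u)$ is now the local solution of $y=y^*+\Gamma N(u,y)$, which is a fixed point of $G(u,\cdot)$. We consider the scheme

$$\cdots\to\text{DESIGN}\to(\text{STATE},\text{ADJOINT})^s\to\cdots, \tag{13}$$

with the simultaneous steps $y^+=G(u,y)$ and $\bar y^+=\bar yG_y(u,y)+\ell_y(x,y)$, where $\bar y\in V^*$.

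Let $\bar y^*=\ell_y(x^*,y^*)\Gamma$ and $z=(y-y^*,\bar y-\bar y^*)\in\mathcal Z=Y\times V^*$. With $\mathcal V=V\times Y^*$ and $\mathcal A=\operatorname{diag}(A,A^*)$, the steps become

$$z_{k+1}=\mathcal Az_k+H(x_k,z_k),\qquad H=\big(N,\ \bar yN_y+\ell_y-\ell_y(x^*,y^*)\big)\in\mathcal V.$$

Here $\mathcal V$ maps into $\mathcal Z$ by inclusion and restriction. The residual is $\hat r(x,z)=(\ell_u+\bar yN_u,-g)$. At positive multiples $k$ of $s$ we set $x_k=\Phi(x_{k-1},\hat r(x_{k-1},z_k))$, and otherwise $x_k=x_{k-1}$.

For comparison, let $z_k^\circ$ be the plain run from $z_0$ with the design held at $x^*$. Its residual error is $\hat p_k=\hat r(x^*,z_k^\circ)-F(x^*)$.

**Theorem 3.** *Let $\varphi$ be a slow rate, and assume (T) and (P). There are $s_0$ and $\delta>0$ with the following property. Suppose that $s\ge s_0$, that $z_0=\sum_n\mathcal A^nv$ for some $v\in\mathcal V$, and that*

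$$\|x_0-x^*\|+\sup_k\|\mathcal A^kz_0\|\le\delta.$$

*Then, for every $\theta\in(0,1)$, scheme (13) satisfies*

$$\|x_k-x^*\|+\|z_k\|=O(\varphi(\theta k)).$$

*Moreover, along the multiples $k$ of $s$,*

$$\|x_k-\hat x(\hat p_k)\|=o(\varphi(\theta k)). \tag{14}$$

For algebraic rates, the right-hand side of (14) is $o(\varphi(k))$. To this order, the iterate of (2) is what one would obtain by simulating for all $k$ steps at the unknown optimum and then solving the perturbed KKT system exactly.

The proof needs a convolution estimate. On $\mathbb N_0$ define

$$\pi(0)=0,\qquad \pi(b)=\frac{\varphi(b-1)-\varphi(b)}{\varphi(0)}\quad(b\ge1),\qquad \nu=\sum_{m\ge0}2^{-m}\pi^{*m}.$$

Thus $\sum\pi=1$, $\sum\nu=2$ and $\nu(0)=1$. For $s\ge-1$, let $\nu_s$ be the restriction of $\nu$ to $b>s$, and let $\tau_s=\sum\nu_s$. With $w(t)=\varphi(\theta t)$, put

$$|c|_T=\sup_{k\ge0}\sum_{b=0}^kc(b)\frac{w(k-b+T)}{w(k+T)},\qquad [d]=\limsup_{k\to\infty}\frac{\|d_k\|}{w(k)}.$$

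For $c\ge0$, the number $|c|_T$ is the norm of convolution with $c$ in a weighted supremum norm. It is therefore submultiplicative.

**Lemma 3.** *We have $\limsup_{T\to\infty}|\nu_s|_T\le\tau_s$. If $d\ge0$ has finitely many nonzero entries of negative index and $[d]<\infty$, then $[\nu_s*d]\le\tau_s[d]$.*

*Proof.* Put $\eta=1-\theta$. We first estimate $|\pi|_T$. Write $a=k-b+T\ge T$ and $Q=w(a)/w(a+b)$.

If $\eta b\le\theta a$, Lemma 1 and log-convexity give

$$Q\le\min\Big\{\frac{\varphi(\eta b)}{\varphi(b)},\frac{w(T)}{w(T+b)}\Big\}.$$

The second entry tends to one for fixed $b$. With $n=b-1$, the first satisfies

$$\pi(b)\frac{\varphi(\eta b)}{\varphi(b)}\le\frac{\varphi(\eta n)}{\varphi(1)}\Big(1-\frac{\varphi(n+1)}{\varphi(n)}\Big)\le\frac{\varphi(\eta n)-\varphi(\eta n+1)}{\varphi(1)}.$$

This is summable, because the intervals $[\eta n,\eta n+1]$ have bounded overlap. By dominated convergence, these indices contribute at most $1+o(1)$, uniformly in $k$.

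The remaining indices satisfy $b>\theta(k+T)$. Their total $\pi$-mass is at most $w(k+T)/\varphi(1)$, and $Q\le w(T)/w(k+T)$. They contribute at most $w(T)/\varphi(1)$, which tends to zero.

Hence $\limsup|\pi|_T\le1$ and $\limsup|\nu|_T\le2$. Every weight ratio is at least one, so $|\nu_s|_T\le|\nu|_T-\sum_{b\le s}\nu(b)$. This proves the first assertion.

Next let $c\ge0$ be a kernel with $[c]=0$. For fixed $T$ and $\varepsilon>0$, we have $d_k\le([d]+\varepsilon)w(k+T)$ for all large $k$. The finitely many other entries contribute $o(w)$ to $c*d$. Thus $[c*d]\le|c|_T[d]$.

This applies to $\pi$, because $\pi(k)=o(\varphi(k))$. Finiteness of $|\nu|_T$ implies $[\nu]<\infty$. Since $\nu=\frac12\pi*\nu$ at positive indices, we get $[\nu]\le\frac12[\nu]$, and hence $[\nu]=0$. Taking $c=\nu_s$ and letting $T\to\infty$ completes the proof. ∎

*Proof of Theorem 3. Step 1: steady states.* The map $H$ is $C^1$ and vanishes at $(x^*,0)$. Since $N_y(u^*,y^*)=0$, the only possibly nonzero block of $H_z(x^*,0)$ maps the state component to the adjoint component.

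Give the adjoint components of $\mathcal Z$ and $\mathcal V$ the same sufficiently small weight in their norms. On a neighbourhood of $(x^*,0)$ we then have, for some $K_2$,

$$\|\mathcal A^{b-1}\|_{\mathcal V\to\mathcal Z}\le K\varphi(0)\pi(b),\qquad K\varphi(0)\|H_z\|\le\tfrac12,\qquad K\varphi(0)\|H_x\|\le\tfrac12K_2.$$

The equation $z=\sum_n\mathcal A^nH(x,z)$ has a local $C^1$ solution $z(x)$. Its adjoint component satisfies $\bar y=c\Gamma$ with $c=\bar yN_y+\ell_y$. Using $y'=\Gamma(N_u+N_yy')$, we obtain

$$\bar yN_u=cy'-\bar yN_yy'=\ell_yy'.$$

Therefore $\hat r(x,z(x))=F(x)$.

*Step 2: stability.* Put $a_k=\mathcal A^kz_0=\sum_{n\ge k}\mathcal A^nv$. Then $a_k=O(\varphi(k))$ and $a_{k+1}-a_k=o(\varphi(k))$. Extend the sequences by $(x_k,z_k,a_k)=(x^*,0,0)$ for $k<0$. For all integers $k$,

$$z_k=a_k+\sum_{b\ge1}\mathcal A^{b-1}H(x_{k-b},z_{k-b}). \tag{15}$$

As long as the preceding iterates lie in the chosen neighbourhood, subtraction of the steady equation gives

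$$\|z_k-z(x)\|\le\|a_k\|+\tfrac12\sum_{b\ge1}\pi(b)\big(K_2\|x_{k-b}-x\|+\|z_{k-b}-z(x)\|\big).$$

Iterating this inequality yields

$$\|z_k-z(x)\|\le(\nu*\|a\|)_k+K_2\sum_{b\ge1}\nu(b)\|x_{k-b}-x\|. \tag{16}$$

Let $e_k=\|x_k-x^*\|$, let $L$ be a local Lipschitz constant of $\hat r$ in $z$, and put $K_3=MLK_2$. At an update time take $x=x_{k-1}$ in (16). The terms with $b\le s$ vanish, so (P) gives

$$e_k\le(\gamma+K_3\tau_s)e_{k-1}+K_3(\nu_s*e)_k+ML(\nu*\|a\|)_k. \tag{17}$$

Choose $s_0$ with $\gamma':=\gamma+2K_3\tau_{s_0}<1$. Induction gives

$$e_k\le\max\Big\{e_0,\frac{2ML}{1-\gamma'}\sup_n\|a_n\|\Big\}.$$

Inequality (16) with $x=x^*$ bounds $z_k$ correspondingly. For small $\delta$, all iterates and residual errors thus remain in the required neighbourhoods.

*Step 3: the rate.* By Lemma 3, we can choose $T$ such that $|\nu|_T<\infty$ and

$$\beta:=\frac{w(T)}{w(T+s)}\big(\gamma+K_3\tau_s+K_3|\nu_s|_T\big)<1.$$

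Suppose that $e_t\le K_4w(t+T)$ before an update time $k$. The last term of (17) is $O(w(k+T))$. Hence

$$e_k\le(\beta K_4+K_5)\,w(k+s-1+T),$$

with $K_5$ independent of $k$ and $K_4$. For sufficiently large $K_4$, the bound holds in the first cycle and propagates to each following cycle. Thus $e=O(w)$. Inequality (16) gives $z=O(w)$, and likewise $z^\circ=O(w)$.

*Step 4: the leading term.* Put $\xi_k=x_k-x^*$ and linearize (15) at $(x^*,0)$, for both $z$ and $z^\circ$. The remainders are $o(w)$, and by Lemma 3 they remain so after convolution with $\nu$. A Neumann series gives

$$z_k-z_k^\circ=\sum_{b\ge1}\mathcal K(b)\xi_{k-b}+o(w(k)),$$

where $\|\mathcal K(b)\|\le K_2\nu(b)$ and $\sum_b\mathcal K(b)=z'(x^*)$. At update times it follows that

$$\hat r(x_{k-1},z_k)-F(x_{k-1})=\hat p_k+\hat r_z(x^*,0)\sum_{b>s}\mathcal K(b)(\xi_{k-b}-\xi_{k-1})+o(w(k)). \tag{18}$$

Write $\Delta d_k=d_{k+s}-d_k$. Equation (15) for the plain run gives $\|\Delta z^\circ\|\le\nu*\|\Delta a\|$. Hence $[\Delta\hat p]=0$.

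Apply (P) to the updates at $k+s$ and $k$, and use (18). Since $\Delta\xi$ is constant within cycles, Lemma 3 yields $[\Delta\xi]\le\gamma'[\Delta\xi]$. This quantity is finite and therefore zero. Consequently $\xi_{k+1}-\xi_k=o(w(k))$.

Each fixed term of the sum in (18) is now $o(w)$. The terms with $b>m$ contribute at most $2K_2\tau_m[\xi]$ to its seminorm, and this tends to zero with $m\to\infty$. The right-hand side of (18) is thus $\hat p_k+o(w(k))$. Finally, (P) gives

$$\|x_k-\hat x(\hat p_k)\|\le\gamma\|x_{k-1}-\hat x(\hat p_k)\|+o(w(k))\le\gamma\|x_k-\hat x(\hat p_k)\|+o(w(k)),$$

which proves (14). ∎

## 6. Model problems

We verify the solver assumptions for two versions of the Poisson example in [3]. The objective and constraints may be any smooth ones for which (P) holds.

**Example 2 (Bounded domain).** Let $\mathcal L$ be the positive Dirichlet Laplacian on $L^2(\Omega)$, with least eigenvalue $\lambda_1$. For $\tau\lambda_1\ge1$, solve $\mathcal Ly=u$ from $y_0=0$ by Crank–Nicolson pseudo-time steps,

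$$G(u,y)=Ay+2\tau(I+\tau\mathcal L)^{-1}u,\qquad A=(I-\tau\mathcal L)(I+\tau\mathcal L)^{-1}.$$

The spectral radius of $A$ is one, so no equivalent norm makes the solver contractive. With $Z=\mathcal L^{-1}$, the spectral theorem gives

$$\|A^nZ\|\le\tau\sup_{0<t\le1}te^{-2nt}\le\frac{\tau}{1+n}.$$

Thus (A) holds with a nonsummable rate. The same bound holds for every conforming Galerkin discretization. If the source is $\exp(-\mathcal L^{1/2})u$, the calculation gives the rate $\exp(-cn^{1/3})$. Corollary 1 applies in both cases.

**Example 3 (Unbounded domain).** On $\mathbb Z^3$, let $P$ be the mean of the identity and the nearest-neighbour average. Consider the damped Jacobi iteration

$$G(u,y)=Py+u-\sigma(y).$$

The control $u$ and the smooth pointwise nonlinearity $\sigma$ act on a fixed finite set of nodes, and $0\le\sigma'\le\frac12$. Take $Y=c_0$ and $V=\ell^1$.

At a fixed point, $A$ is a finite-rank perturbation of $P$ and has spectral radius one. Since $0\le A\le P$ entrywise, the standard random walk estimate gives

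$$\|A^n\|_{\ell^1\to c_0}\le c(1+n)^{-3/2}.$$

The remainder $N$ is finitely supported. Hence (T) holds with $\varphi(t)=(1+t)^{-1/2}$. With pointwise equality or inequality constraints and initial values as in Theorem 3, a fixed cycle length gives error $O(k^{-1/2})$. Up to $o(k^{-1/2})$, the design iterates of (2) do not depend on the preconditioner.

## 7. Conclusion

One-shot optimization with additional equality and inequality constraints does not require a contractive state solver. Under (P) and either (A) or (S), a log-convex subgeometric error bound passes from the simulation to the optimization. The time scale and the constant are optimal up to arbitrarily small losses. Under (T), the usual adjoint method retains the rate with a fixed cycle length.

The results are local, and no numerical experiments are reported. The schedule in Theorem 1 requires the shape of $\varphi$, and it is open whether an adaptive schedule can attain the same bound for all slow rates. It is also open whether (S) alone permits derivative costs independent of the design dimension for every slow rate. Remark 1 covers rates with $\inf_t\varphi(2t)/\varphi(t)>0$.

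## References

[1] J.A.D. Appleby, I. Győri, and D.W. Reynolds, *On exact convergence rates for solutions of linear systems of Volterra difference equations*, J. Difference Equ. Appl. 12 (2006), pp. 1257–1275.

[2] M. Bonazzoli, H. Haddar, and T.A. Vu, *On the convergence analysis of one-shot inversion methods*, arXiv:2404.07526, 2024.

[3] T. Bosse, *Augmenting the one-shot framework by additional constraints*, Optim. Methods Softw. (2016), doi:10.1080/10556788.2016.1180692.

[4] T. Bosse, L. Lehmann, and A. Griewank, *Adaptive sequencing of primal, dual, and design steps in simulation based optimization*, Comput. Optim. Appl. 57 (2014), pp. 731–760.

[5] J. Chover, P. Ney, and S. Wainger, *Functions of probability measures*, J. Anal. Math. 26 (1973), pp. 255–302.

[6] B. Christianson, *Reverse accumulation and attractive fixed points*, Optim. Methods Softw. 3 (1994), pp. 311–326.

[7] L. Fischer, N.R. Gauger, and L. Kusch, *One-shot optimization with additional inequality constraints*, arXiv:2606.02925, 2026.

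[8] A. Griewank and A. Walther, *Evaluating Derivatives*, 2nd ed., SIAM, Philadelphia, 2008.

[9] E. Hairer, S.P. Nørsett, and G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed., Springer, Berlin, 1993.

[10] A. Hamdi and A. Griewank, *Reduced quasi-Newton method for simultaneous design and optimization*, Comput. Optim. Appl. 49 (2011), pp. 521–548.

[11] L. Kaland, J.C. De Los Reyes, and N.R. Gauger, *One-shot methods in function space for PDE-constrained optimal control problems*, Optim. Methods Softw. 29 (2014), pp. 376–405.

[12] H. Logemann and S. Townley, *Discrete-time low-gain control of uncertain infinite-dimensional systems*, IEEE Trans. Automat. Control 42 (1997), pp. 22–37.

[13] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] R. Pasupathy, *On choosing parameters in retrospective-approximation algorithms for stochastic root finding and simulation optimization*, Oper. Res. 58 (2010), pp. 889–901.

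[15] O. Pironneau and E. Polak, *Consistent approximations and approximate functions and gradients in optimal control*, SIAM J. Control Optim. 41 (2002), pp. 487–510.

[16] B.T. Polyak and A.B. Juditsky, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim. 30 (1992), pp. 838–855.

[17] S.M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res. 5 (1980), pp. 43–62.

[18] W.A. Strauss, *Nonlinear scattering theory at low energy*, J. Funct. Anal. 41 (1981), pp. 110–133.

[19] A. Walther, N.R. Gauger, L. Kusch, and N. Richert, *On an extension of one-shot methods to incorporate additional constraints*, Optim. Methods Softw. (2016), doi:10.1080/10556788.2016.1146268.
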